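# Maximum Commonality with Few Partners: Trade-offs and Analysis

Claude

*Autonomous unpublished manuscript*

In the maximum commonality problem, each module of a software system receives two developers from an unlimited pool, nobody receives more than $T$ modules, and linked modules should share as many developers as possible. Earlier work allows a developer either one partner or arbitrarily many. We ask how much commonality can be guaranteed with at most $p$ partners.

For general graphs, we determine the answer asymptotically. When the partner limit is lowered from $q\le T$ to $p=\gamma q$, the worst-case fraction of the maximum commonality that survives is
$$\frac{2+m\gamma^3+(1-m\gamma)^3}{3}+O(q^{-1/6}),\qquad m=\lfloor 1/\gamma\rfloor,$$
uniformly in $p$ and $T$. Thus, halving a large limit can cost about a quarter of the commonality. As $T$ grows, $o(T)$ partners guarantee asymptotically no more than one partner does. Tree-like systems behave differently. For any fixed bound of at least two on the treewidth, the worst-case relative loss over all $T$ is $\Theta(1/p)$. For planar graphs, and for graphs excluding any fixed minor, it is $O(p^{-1/3})$.

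*Key words:* pair programming; worst-case analysis; randomized rounding; extremal graph theory; treewidth

## 1. Introduction—The Cost of Changing Partners

Under pair programming, each module is written by two developers. Related modules are easier to integrate when some of the same people have worked on both. Dawande et al. (2008a) measure this benefit by *commonality*: the number of developers shared by two linked modules, summed over all links. They maximize it subject to a bound $T$ on the number of modules per developer.

Letting developers change partners, or *pair splitting*, can raise commonality, but each new pair needs time to become effective. Dawande et al. (2008a) therefore compare fixed pairs with unrestricted splitting. They prove that the two policies have the same optimum on trees, and that fixed pairs achieve at least $2/3$ of the unrestricted optimum on every graph. In related work, Dawande et al. (2008b) compare pair and solo development through assignment models solved by a genetic algorithm.

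### 1.1. The Partner Limit

A manager can also choose an intermediate policy and allow each developer at most $p$ distinct partners. One might expect a few partners to capture most of the benefit of splitting. To our knowledge, this question has not been studied, and the only general guarantee available for $1<p<T$ is the factor $2/3$ inherited from $p=1$.

We show that the expectation is correct for tree-like and planar systems and fails in general. The general answer is governed by the maximum number of triangles in a graph of given order and maximum degree. This maximum was conjectured by Gan et al. (2015) and established by Chase (2020).

### 1.2. Summary of Results

For $0<\gamma\le1$ and $m=\lfloor1/\gamma\rfloor$, define
$$h(\gamma)=m\gamma^3+(1-m\gamma)^3,\qquad f(\gamma)=\frac{2+h(\gamma)}3 .$$

(1) On tree-like graphs, the loss relative to unrestricted splitting has a bound that is independent of $T$ and vanishes as $p$ grows.

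- (a) For treewidth $w$, the relative loss is at most $248(w+1)^2/p$ (Theorem 1).
- (b) For graphs excluding a fixed minor, it is $O(p^{-1/3})$ (Corollary 1).
- (c) The order $1/p$ in (a) is best possible, already for treewidth two (Theorem 2).

(2) On general graphs, let $p\le q\le T$.

- (a) A randomized polynomial-time algorithm converts any assignment with limit $q$ into one with limit $p$. In expectation, it retains at least a fraction $f(p/q)-7/\sqrt q$ of the commonality (Theorem 3).
- (b) No method can guarantee more than $f(p/q)+O(q^{-1/6})$, even on bipartite graphs. For large $q$, the bound $f(p/q)+\varepsilon$ holds on regular bipartite graphs whose degree depends only on $\varepsilon$ (Theorem 4).

Section 2 defines the problem, and §3 treats tree-like graphs. Section 4 presents the trade-off for general graphs and the algorithm. Section 5 proves asymptotic tightness, and §6 concludes.

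## 2. Problem Description

**Maximum Commonality with Partner Limit $p$.**

**Instance.** A finite simple graph $G(V,E)$, whose nodes are called modules, and integers $1\le p\le T$.

**Solution.** An assignment of two distinct developers to every module in which each developer has at most $T$ modules and at most $p$ partners. Two developers are *partners* if they share a module.

**Objective Function.** Maximize the sum, over all edges, of the number of developers assigned to both endpoints. The optimum is denoted by $C_p(G,T)$, or simply $C_p$.

We add three comments.

- The values $C_1$ and $C_T$ are the optima of problems $\mathrm{MCAP}^n$ and $\mathrm{MCAP}^s$ of Dawande et al. (2008a). As in that paper, the supply of developers is unlimited.
- Numbers in $[0,\gamma]$ with sum at most one have cubes summing to at most $h(\gamma)$. To see this, add terms until the sum is one. Then repeatedly move two terms in $(0,\gamma)$ apart, keeping their sum fixed, until one reaches $0$ or $\gamma$. Neither operation decreases the sum of cubes. Note also that $h(\gamma)\le\gamma^2$.
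- We write $x_+=\max\{x,0\}$. The set of outside neighbors of a node set $Z$ is $\Gamma(Z)$, and the closed neighborhood of a node $v$ is $\Gamma[v]$.

## 3. Partner Limits on Tree-Like Graphs

One partner suffices on trees. We now show that a bounded number nearly suffices on much larger classes.

### 3.1. Bounded Treewidth and Excluded Minors

We use a standard decomposition based on lowest common ancestors (see, e.g., Fomin et al. 2012).

**Lemma 1.** *Let $G$ have $n>T$ nodes and treewidth at most $k-1$. There is a set $X$ of at most $2kn/T$ nodes and a partition of $V\setminus X$ into at most $5n/T$ zones such that every zone $Z$ satisfies $|Z|\le T$, $\Gamma(Z)\subseteq X$, and $|\Gamma(Z)|\le2k$.*

**Proof.** Take a rooted tree decomposition in which every bag has at most $k$ nodes and at most two children. Charge each node of $G$ to the highest bag containing it. Working upward, mark a bag if its charge, together with that of the descendants reachable from it through unmarked bags only, exceeds $T$. Fewer than $n/T$ bags are marked, and every component of unmarked bags has charge at most $T$.

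Close the marked set under lowest common ancestors. The resulting set $M$ has at most $2n/T$ bags. Deleting $M$ leaves at most $2|M|+1\le5n/T$ components. Each is adjacent to at most one bag of $M$ above it. It is also adjacent to at most one below it, since otherwise it would contain a lowest common ancestor of two bags of $M$.

Let $X$ be the union of the bags in $M$. Each node outside $X$ occurs in only one component, and we group these nodes accordingly. A resulting zone has at most $T$ nodes, and its outside neighbors lie in the at most two adjacent bags of $M$. □

**Theorem 1.** *If $G$ has treewidth at most $w$, then for all $1\le p\le T$,*
$$C_p\ge\Big(1-\frac{248(w+1)^2}{p}\Big)C_T .$$

**Proof.** Put $k=w+1$ and $\delta=6k/p$. We may assume $\delta\le1$, since otherwise the bound is negative. Start with an assignment of value $C_T$. Discard the edges of commonality zero and then the isolated modules, which will receive private pairs. The remaining graph has $n\le2C_T$ modules. If $n\le T$, one pair can take them all. Otherwise, apply Lemma 1.

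Call a developer a *resident* of a zone $Z$ if she holds a module of $\Gamma(Z)$ and at least $\delta T$ modules of $Z$. A zone has at most $4k$ residents, and a developer is a resident of at most $1/\delta$ zones. Modify the assignment as follows.

*Step A (Zones).* Remove all nonresidents from the modules of $Z$, and introduce two new developers $a_Z,b_Z$. A module with one vacancy receives $a_Z$. A module with two vacancies receives both.

*Step B (The set $X$).* Keep a developer at $x\in X$ only if she is a resident of a zone adjacent to $x$. Fill each vacancy with a new developer used nowhere else.

All loads remain at most $T$. For each zone $Z$ in which she is a resident, an original developer has at most $4k$ partners inside $Z$ and at most $2k$ on $\Gamma(Z)$. Her total is at most $6k/\delta=p$. A new developer has at most $4k+1\le p$ partners.

It remains to bound the loss on three kinds of edges.

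- An edge inside a zone loses nothing. If $j$ of its common developers were removed, both endpoints had at least $j$ vacancies, so they share at least $j$ new developers.
- An edge from $Z$ to $x\in\Gamma(Z)$ loses a common developer only if she held fewer than $\delta T$ modules of $Z$. There are at most $4k$ choices of $x$ and a developer at $x$. The loss over all zones is therefore at most $4k\delta T\cdot5n/T=120k^2n/p$.
- There are at most $w|X|$ edges inside $X$. They lose at most $2w|X|\le4k^2n/p$.

The total is at most $124k^2n/p\le248k^2C_T/p$. □

**Corollary 1.** *For every graph $J$ there is a constant $c_J$ such that $C_p\ge(1-c_Jp^{-1/3})C_T$ for all $J$-minor-free graphs and all $1\le p\le T$.*

**Proof.** Demaine et al. (2005) show that, for every $j\ge1$, the edges of a $J$-minor-free graph can be partitioned into $j+1$ sets, any $j$ of which form a graph of treewidth $O_J(j)$. Delete the set carrying the least commonality in an optimal assignment, and apply Theorem 1. The relative loss is at most $1/(j+1)+O_J(j^2/p)$. Take $j=\lceil p^{1/3}\rceil$. □

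### 3.2. An Example with Loss of Order $1/p$

**Theorem 2.** *For every $p\ge1$ and $T=2p+5$, there is a graph of treewidth two with $C_p\le\big(1-\frac1{74p}\big)C_T$.*

**Proof.** Take $2(T-1)$ disjoint cycles of length $L=(3T+1)/2$. Join a new node, the *hub*, to one node of each cycle, its *gate*. This graph has treewidth two and $n\le3T^2$ nodes.

A *piece* is a component of the subgraph induced by one developer's modules. Because $L>T$, every piece is a tree. The commonality of an assignment is therefore $2n$ minus the number of pieces. Exactly two pieces contain the hub. Every other piece lies within one cycle, and we call it *local*.

Without a partner limit, three local pieces per cycle suffice. Give each hub developer $T-1$ gates, so that every gate is covered once. On a cycle $c_0,\dots,c_{L-1}$ with gate $c_0$, cut the sequence
$$c_1,\dots,c_{L-1},c_0,c_1,\dots,c_{L-1}$$
into three blocks of length $T$, and give each block to a new developer.

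Now impose the limit $p$. For a given cycle, let $a$ count its nodes in the two hub pieces, with multiplicity. Its local pieces have total size $3T+1-a$. The values of $a$ sum to at most $2(T-1)$. Hence every cycle has at least two local pieces, and at most three cycles have $a>(T+1)/2$.

Consider a cycle with $a\le(T+1)/2$ and fewer than four local pieces. It has exactly three, each of size at least $T+1-a>T/2$. Also $a\ge1$, so its gate lies in a hub piece.

The gate cannot lie in both hub pieces. Otherwise, the nodes of the cycle outside them would form a path with at least $L-a+1\ge T+1$ nodes. No local piece could contain both ends of this path, and four local pieces would be needed.

Thus, at the gate, a hub developer has a partner who holds more than $T/2$ modules of the cycle. Different cycles require different such partners, so there are at most $2p$ cycles of this kind. The number of local pieces is therefore at least $8(T-1)-2p-6$, and
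$$C_T-C_p\ge2(T-1)-2p-6=2p+2 .$$
Finally, $C_T\le2n\le6(2p+5)^2\le147p(p+1)$. □

## 4. Partner Limits on General Graphs

### 4.1. The Trade-off Curve and Insights

The following two theorems form our main result. The case $q=T$ compares a partner limit with unrestricted splitting.

**Theorem 3.** *Let $1\le p\le q\le T$. On every graph, an assignment with partner limit $q$ can be converted in randomized polynomial time into one with limit $p$ whose expected commonality is at least $f(p/q)-7/\sqrt q$ times the original. In particular,*
$$C_p\ge\big(f(p/q)-7/\sqrt q\big)\,C_q .$$

**Theorem 4.** *(a) There is an absolute constant $c$ such that, for all $T\ge q\ge6$, some bipartite graph with $C_q>0$ satisfies*
$$C_p\le\big(f(p/q)+c\,q^{-1/6}\big)\,C_q\qquad\text{for all }1\le p\le q .$$
*(b) For every $\varepsilon>0$ there are positive integers $D$ and $q_0$ such that, for all $T\ge q\ge q_0$, some $2D$-regular bipartite graph satisfies $C_p\le(f(p/q)+\varepsilon)C_q$ for all $1\le p\le q$.*

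Theorem 3 is proved in §4.2, and Theorem 4 in §5. We first describe what they mean for large $q$.

**Remark 1.** We have $f(1/m)=2/3+1/(3m^2)$ for integers $m\ge1$, and $f(\gamma)=1-\gamma(1-\gamma)$ for $\gamma\ge1/2$. Keeping half of the partners therefore guarantees about $3/4$ of the commonality. A guarantee of 90% requires about 89% of the partners. Any fixed guarantee above $2/3$, relative to unrestricted splitting, requires $\Omega(T)$ partners.

**Remark 2.** The guarantee does not have diminishing returns. On the interval $(1/(m+1),1/m)$, the derivative $f'(\gamma)=m[\gamma^2-(1-m\gamma)^2]$ rises from $0$ to $1/m$. The marginal value of a partner thus peaks as $p$ approaches one of $q/2,q/3,\dots$ from below, and drops to zero just beyond it.

### 4.2. An Algorithm for Reducing the Number of Partners

The algorithm builds on the min-wise hashing rule of Broder (1997), whose optimality is studied by Bavarian et al. (2020). In our setting, that rule orders the developers at random and gives each module to the earlier of its two developers. We group the developers into random classes and preserve most of the pairs within a class.

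**Algorithm Reduce**

**Input.** An assignment with partner limit $q$, and a target $p\le q$. Put $\gamma=p/q$ and $m=\lfloor1/\gamma\rfloor$.

**Step 1.** Place the developers independently into classes $1,\dots,m+1$ with probabilities $\gamma,\dots,\gamma,1-m\gamma$. Order them by class, and uniformly at random within each class.

**Step 2.** Independently of the order within classes, each developer *accepts* a uniformly random set of $p-1$ of her partners in her own class, or all of them if there are fewer. A pair is *kept* if its members accept each other.

**Step 3.** Leave the modules of kept pairs unchanged. Give every other module to the earlier of its two developers, say $u$, and to a new developer $u'$ who works only with $u$. The same $u'$ is used for all such modules of $u$.

Both $u$ and $u'$ work only on modules originally held by $u$. Developer $u$ has at most $p$ partners, and $u'$ has one. The output is therefore feasible.

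**Proof of Theorem 3.** The endpoints of an edge of commonality two have the same pair and are treated identically, so the edge retains its commonality.

Consider an edge whose endpoints have pairs $\{u,v\}$ and $\{u,w\}$, with $v\ne w$. Let $M$ be the number of members of $\{u,u'\}$ assigned to both endpoints afterward. Let $M_0=2$ if $u$ precedes both $v$ and $w$, and $M_0=0$ otherwise. By symmetry, $\mathbb E M_0=2/3$. We compare $M$ with $M_0$, conditioning on the classes and the kept pairs.

*Case A: $u,v,w$ are not all in one class.* At most one of the two pairs is kept. If neither is, then $M=M_0$. Suppose $\{u,v\}$ is kept. If $w$ is in an earlier class, then $M=M_0=0$. If $w$ is in a later class, then $M=1$, while $M_0$ is $0$ or $2$ with equal probability. In every instance, $M-M_0$ has conditional mean zero.

*Case B: $u,v,w$ are in one class.* The conditional mean of $M_0$ is $2/3$. That of $M$ is $1$, $1/2$, or $2/3$ when two, one, or none of the two pairs are kept, respectively.

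Case B has probability $h(\gamma)$. Let $\xi$ be the probability, given Case B, that at least one of the two pairs is not kept. Then
$$\mathbb E M\ge\frac23+h(\gamma)\Big(\frac13-\frac\xi2\Big).\tag{1}$$

To bound $\xi$, fix the common class and one of $u,v,w$. She has $Y\le B+2$ partners in that class, where $B$ counts those outside $\{u,v,w\}$. The variable $B$ is binomial, with mean and variance at most $q\gamma=p$. The probability that she rejects a specified partner in $\{u,v,w\}$ is
$$\mathbb E\frac{(Y-p+1)_+}{Y}\le\frac{3+\mathbb E(B-\mathbb EB)_+}{p}\le\frac3p+\frac1{2\sqrt p}.$$
Four acceptances are needed, so $\xi/2\le6/p+1/\sqrt p\le7/\sqrt p$. Since $h(\gamma)/\sqrt p\le\gamma^2/\sqrt p\le1/\sqrt q$, inequality (1) gives $\mathbb EM\ge f(\gamma)-7/\sqrt q$. Summing over the edges completes the proof. □

For $p=1$, no pair is kept and $M=M_0$. This gives a short proof of the bound $C_1\ge\frac23C_T$ of Dawande et al. (2008a).

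## 5. Tightness of the Trade-off Curve

Theorem 4 concerns all feasible assignments, including those unrelated to Algorithm Reduce. We reduce them to a simpler object.

A *placement* on a loopless multigraph gives each edge two tokens and puts each token at one of the edge's endpoints. An edge is *divided* if its tokens are at different endpoints. Let $S_u$ be the number of tokens at $u$, and $R_u$ the number of divided edges at $u$. Fix $\gamma\in(0,1]$ and put
$$\Phi(s,d)=\tfrac12\big(s^2+\min\{d,\gamma\}^2\big).$$
We bound the average of $\Phi$ on complete graphs (§5.1) and on expanders (§5.2). We then construct instances whose commonality is controlled by this average (§5.3).

### 5.1. Placements on Complete Graphs

Let $\tau(F)$ be the number of triangles in a graph $F$, and let $\tau_v$ be the number that meet $\Gamma[v]$. Chase (2020, proof of Lemma 1) shows that every graph satisfies
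$$\sum_v\tau_v\le\sum_v\binom{\deg v+1}{3}.\tag{2}$$
The next lemma adapts his induction, replacing the bound on the degrees by a penalty.

**Lemma 2.** *Let $\pi$ be a nondecreasing function on the nonnegative integers, and let $F$ have $N$ nodes. There are integers $t_i\ge0$ with $\sum_i(t_i+1)=N$ such that*
$$\tau(F)-\sum_u\pi(\deg u)\le\sum_i\Big[\binom{t_i+1}3-(t_i+1)\pi(t_i)\Big].$$

**Proof.** We have $\sum_v\sum_{u\in\Gamma[v]}\pi(\deg u)=\sum_v(\deg v+1)\pi(\deg v)$. Subtracting this from (2) shows that some node $v$, of degree $t_1$, satisfies
$$\tau_v-\sum_{u\in\Gamma[v]}\pi(\deg u)\le\binom{t_1+1}3-(t_1+1)\pi(t_1).$$
Deleting $\Gamma[v]$ removes exactly $\tau_v$ triangles and does not increase the penalty of any remaining node. The result follows by induction on $N$. □

**Lemma 3.** *Every placement on $K_N$ satisfies $\frac1N\sum_u\Phi(S_u/N,R_u/N)\le f(\gamma)$.*

**Proof.** Let $z_{uv}$ be the number of tokens of edge $uv$ at $u$, so that $z_{uv}+z_{vu}=2$. Let $A_u$ and $B_u$ count the nodes $v$ with $z_{uv}\ge1$ and $z_{uv}=2$, respectively. Then $S_u=A_u+B_u$ and $R_u=A_u-B_u$. Hence
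$$\tfrac12(S_u^2+R_u^2)=A_u^2+B_u^2=S_u+2\sum_{\{v,w\}}\min\{z_{uv},z_{uw}\},\tag{3}$$
where the sum is over pairs of distinct nodes other than $u$.

For a triple of nodes, consider
$$\min\{z_{uv},z_{uw}\}+\min\{z_{vu},z_{vw}\}+\min\{z_{wu},z_{wv}\}.$$
This equals $3$ if all three edges are divided. Otherwise, we may assume $z_{uv}=0$, and the expression is at most $z_{vw}+z_{wv}=2$. Let $F$ be the graph of divided edges. Summing (3) gives
$$\sum_u\tfrac12(S_u^2+R_u^2)\le N(N-1)+4\binom N3+2\tau(F)\le\tfrac23N^3+2\tau(F).$$
Put $g=\gamma N$ and $\pi(t)=\frac14(t^2-g^2)_+$. Since $R_u$ is the degree of $u$ in $F$,
$$N^2\sum_u\Phi(S_u/N,R_u/N)\le\tfrac23N^3+2\Big[\tau(F)-\sum_u\pi(\deg_F u)\Big].\tag{4}$$
For every integer $t\ge0$,
$$6\Big[\binom{t+1}3-(t+1)\pi(t)\Big]\le t^3-\tfrac32t(t^2-g^2)_+\le\min\{t,g\}^3 .$$
For $t>g$, the last inequality is equivalent to $(t-g)^2(t+2g)\ge0$. By Lemma 2 and the property of $h$ noted in §2, the bracket in (4) is at most $\frac16\sum_i\min\{t_i,g\}^3\le\frac16N^3h(\gamma)$. □

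### 5.2. Placements on Expanders

Call a simple $r$-regular graph an *expander* if all its adjacency eigenvalues except the largest have absolute value at most $2\sqrt r$. We use three known facts.

- For fixed even $r\ge4$, a uniformly random simple $r$-regular graph on $N$ nodes is an expander with probability tending to one (Friedman 2008). Its probability of having no 4-cycle tends to a positive limit (Bollobás 1980). Expanders without 4-cycles therefore exist for all large $N$.
- In an expander, the number of ordered adjacent pairs in $A\times B$ differs from $r|A||B|/N$ by at most $2\sqrt{r|A||B|}$. This is the expander mixing lemma (see Hoory et al. 2006).
- Suppose a $D$-regular graph on $\Delta$ nodes has second largest eigenvalue at most $\lambda$, where $\lambda\ge0$. Then any $x$ nodes span at most $\frac12(Dx^2/\Delta+\lambda x)$ edges. This follows by splitting their indicator vector into its constant and orthogonal parts.

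**Lemma 4.** *Let $H$ be an $r$-regular expander on $N$ nodes. Replace each edge by $b$ parallel copies, and put $\Delta=br$. For any placement on this multigraph, the numbers $s_u=S_u/\Delta$ and $d_u=R_u/\Delta$ satisfy*
$$\frac1N\sum_u\Phi(s_u,d_u)\le f(\gamma)+O(r^{-1/6}),$$
*with an absolute implied constant.*

**Proof.** Put $j=\lceil r^{1/6}\rceil$ and partition $[0,2]\times[0,1]$ into $2j^2$ squares of side $1/j$. Group the nodes by the square containing $(s_u,d_u)$. For the nonempty groups $V_i$, let $\alpha_i=|V_i|/N$. Let $Nr\beta_{il}$ be the number of ordered adjacent pairs in $V_i\times V_l$. By the mixing lemma,
$$\eta:=\sum_{i,l}|\beta_{il}-\alpha_i\alpha_l|\le\frac2{\sqrt r}\Big(\sum_i\sqrt{\alpha_i}\Big)^2\le\frac{4j^2}{\sqrt r}.$$

Choose an adjacent pair $(u,v)\in V_i\times V_l$ and a copy of $uv$ uniformly at random. Let $P_{il}$ be the distribution of the number of its tokens at $u$. If there is no such pair, let $P_{il}$ be concentrated at $1$. The map $z\mapsto2-z$ takes $P_{il}$ to $P_{li}$. Let $\sigma_{il}$ be the mean of $P_{il}$ and $\rho_{il}$ its mass at $1$, and define
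$$\bar s_i=\sum_l\alpha_l\sigma_{il},\qquad\bar d_i=\sum_l\alpha_l\rho_{il}.$$

The averages of $s_u$ and $d_u$ over $V_i$ are given by the same formulas with $\beta_{il}/\alpha_i$ in place of $\alpha_l$. Writing $i(u)$ for the group of $u$, we obtain
$$\frac1N\sum_u|s_u-\bar s_{i(u)}|\le\frac1j+2\eta,\qquad\frac1N\sum_u|d_u-\bar d_{i(u)}|\le\frac1j+\eta .$$
On $[0,2]\times[0,1]$, the function $\Phi$ is 2-Lipschitz in $s$ and 1-Lipschitz in $d$. Therefore
$$\frac1N\sum_u\Phi(s_u,d_u)\le\sum_i\alpha_i\Phi(\bar s_i,\bar d_i)+\frac3j+5\eta.\tag{5}$$

Now construct a random placement on $K_k$. Give the nodes independent types with probabilities $\alpha_i$. Given the types, place the tokens of the edges independently, using $P_{il}$ between types $i$ and $l$. Conditional on a node $x$ having type $i$, the law of large numbers gives $(S_x/k,R_x/k)\to(\bar s_i,\bar d_i)$ in probability as $k\to\infty$. Since $\Phi$ is bounded and continuous, taking expectations in Lemma 3 yields $\sum_i\alpha_i\Phi(\bar s_i,\bar d_i)\le f(\gamma)$. The lemma follows from (5). □

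### 5.3. The Worst-Case Instances

Our modules will be copies of the edges of an expander without 4-cycles. Excluding 4-cycles matters because an assignment can save partnerships by merging developers who have the same partners. Step C below shows that this saving is negligible.

**Proof of Theorem 4.** Let $r$ be the largest even integer not exceeding $q$. Put $b=\lfloor T/q\rfloor$ and $\Delta=br$, so that $\Delta\le T\le3\Delta$. Let $H$ be an $r$-regular expander without 4-cycles on an even number $N$ of nodes. Since $r\ge6$, it is connected. It has an even number of edges, so coloring them alternately along an Euler circuit gives each node $r/2$ red and $r/2$ blue edges.

Take $b$ copies of each edge of $H$ as modules, with the inherited colors. Let $Q$ be a $D$-regular bipartite graph with $\Delta/2$ nodes on each side and second largest eigenvalue at most $\lambda$, where $\lambda\ge0$. We choose $Q$ at the end. For each node $u$ of $H$, put a copy of $Q$ between the red and the blue modules at $u$. Let $G$ be the union of these copies.

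Modules of different colors share at most one endpoint, so the copies are edge-disjoint. Thus $G$ is simple, bipartite, and $2D$-regular. Assign one developer to the modules at each node of $H$. Every developer then has load $\Delta\le T$ and $r\le q$ partners, and every edge of $G$ has commonality one. Hence $C_q\ge N\Delta D/2$.

Fix $p\le q$, put $\gamma=p/q$, and take an assignment of value $C_p$. Let $n_{au}$ be the number of modules at $u$ held by developer $a$. Then
$$\sum_an_{au}=2\Delta,\qquad\sum_un_{au}\le2T\le6\Delta .$$
Applying the eigenvalue bound to each developer in each copy of $Q$ gives
$$\frac{C_p}{C_q}\le\frac1{N\Delta^2}\sum_{a,u}n_{au}^2+\frac{2\lambda}D.\tag{6}$$

*Step A (Constructing a placement).* Put $\delta=r^{-1/3}$, and call $a$ *heavy* at $u$ if $n_{au}\ge\delta\Delta$. At most $2/\delta$ developers are heavy at any node, and any developer is heavy at no more than $6/\delta$ nodes.

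Label the two tokens of each module with its developers. If a token's developer is heavy at an endpoint, put the token at such an endpoint. A token not yet placed joins the other token of its module. If neither has been placed, put both at the same endpoint. On a divided module, each token therefore lies at a node where its developer is heavy.

Let $\ell_{au}\le n_{au}$ count the tokens of $a$ at $u$. If $a$ is not heavy at $u$, then $n_{au}^2\le\delta\Delta n_{au}$. If $a$ is heavy at $u$, her token on a copy of $uv$ can lie at $v$ only if she is also heavy at $v$. In that case $n_{au}-\ell_{au}\le6b/\delta$, so $n_{au}^2\le\ell_{au}^2+12bn_{au}/\delta$. Summing gives
$$\frac1{N\Delta^2}\sum_{a,u}n_{au}^2\le\frac1{N\Delta^2}\sum_{a,u}\ell_{au}^2+2\delta+\frac{24}{\delta r}.\tag{7}$$

*Step B (The leading developer).* Fix $u$, and let $a^*$ be a developer with the largest number $\ell$ of tokens at $u$. Let $O_u\le R_u$ count the divided modules whose token at $u$ belongs to $a^*$. On a module with both tokens at $u$, at most one belongs to $a^*$. Hence $2\ell-S_u\le O_u$.

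If $\ell\le S_u/2$, then $\sum_a\ell_{au}^2\le\ell S_u\le S_u^2/2$. Otherwise,
$$\sum_a\ell_{au}^2\le\ell^2+(S_u-\ell)^2=\tfrac12\big[S_u^2+(2\ell-S_u)^2\big].$$
In both cases,
$$\sum_a\ell_{au}^2\le\tfrac12(S_u^2+O_u^2).\tag{8}$$

*Step C (Using the partner limit).* Call two distinct nodes of $H$ *associated* if some developer is heavy at both. There are at most $\frac12N(2/\delta)(6/\delta)=6N/\delta^2$ associated pairs. Let $y_u$ be the number of associated pairs among the neighbors of $u$. Since $H$ has no 4-cycle, two nodes have at most one common neighbor. Therefore
$$\sum_uy_u\le6N/\delta^2.\tag{9}$$

Consider the neighbors $v$ of $u$ for which a copy of $uv$ is counted in $O_u$. For each, choose such a copy. Its other developer is a partner of $a^*$ and is heavy at $v$. Grouping the neighbors by this partner gives at most $p$ groups, and any two nodes in a group are associated. A group of size $k$ satisfies $k\le1+\binom k2$, so there are at most $p+y_u$ such neighbors.

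It follows that $O_u\le b(p+y_u)$. Define $s_u$ and $d_u$ as in Lemma 4. Because $p/r\le\gamma+1/r$ and $O_u\le R_u$,
$$\frac{O_u}\Delta\le\min\{d_u,\gamma\}+\frac{1+y_u}r .$$
Since $O_u/\Delta\le1$, inequality (8) now yields
$$\frac1{\Delta^2}\sum_a\ell_{au}^2\le\Phi(s_u,d_u)+\frac{1+y_u}r.\tag{10}$$

*Step D (Conclusion).* Combining (6), (7), (9), (10), and Lemma 4,
$$\frac{C_p}{C_q}\le f(\gamma)+O(r^{-1/6})+2\delta+\frac{24}{\delta r}+\frac{1+6/\delta^2}{r}+\frac{2\lambda}D=f(\gamma)+O(q^{-1/6})+\frac{2\lambda}D .$$
The graph $G$ does not depend on $p$.

For part (a), take $Q=K_{\Delta/2,\Delta/2}$ and $\lambda=0$.

For part (b), fix an even $D\ge4$ with $4/\sqrt D\le\varepsilon/2$. Since $\Delta\ge q-1$, a $D$-regular expander on $\Delta/2$ nodes exists once $q$ is large. Let $Q$ be its bipartite double cover. The eigenvalues of $Q$ are those of the expander and their negatives, so we may take $\lambda=2\sqrt D$. Choose $q_0$ large enough that the term $O(q^{-1/6})$ is also at most $\varepsilon/2$. □

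## 6. Conclusions and Future Research Directions

The number of partners that developers need depends on the architecture of the system. If the module graph has bounded treewidth or excludes a fixed minor, a limit independent of the workload secures any prescribed fraction below one of the unrestricted optimum. On general graphs, the guarantee is asymptotically $f(p/T)$, and any fixed improvement on $2/3$ requires a number of partners proportional to the workload. Several questions remain open.

- Our curve is asymptotic. The error terms in Theorems 3 and 4 have orders $q^{-1/2}$ and $q^{-1/6}$, and we have not determined the true rate of convergence.
- The graphs in Theorem 2 are planar, so the worst-case loss on planar graphs lies between orders $p^{-1}$ and $p^{-1/3}$. The correct exponent is unknown.
- Both of our conversions introduce new developers. A bound on the total staff could change the trade-off.
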